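\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bl}{\underline{\beta}}
\newcommand{\bu}{\overline{\beta}}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gu}{\overline{\gamma}}
\newcommand{\rl}{\underline{\rho}}
\newcommand{\ru}{\overline{\rho}}
\newcommand{\ul}{\underline{u}}
\newcommand{\uu}{\overline{u}}
\newcommand{\eps}{\varepsilon}

\title{On the sharp threshold for the minimum eradication time of the SIR model with time-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the SIR model with a vaccination control and with continuous time-dependent infection and recovery rates between given positive bounds. Jang and Kim introduced an upper and a lower minimum time for bringing the infectious population permanently below a threshold $\mu$. They stated that the two agree for initial infectious populations at least $\mu_0$, once $\mu$ is small enough. We show that, for $0<\mu\le\mu_0$, this equality holds for all such rates if and only if $\mu\le\mu_*$, where $\mu_*$ is an explicit function of $\mu_0$ and the bounds. A single pair of smooth rates makes the equality fail for every $\mu\in(\mu_*,\mu_0]$. The same pair disproves the estimate on which the earlier proof relied, and we use a property of optimal trajectories in its place. For $\mu\le\mu_*$ and initial infectious populations above $\mu_0$, we also prove two results on the common value. It is determined among nonnegative viscosity solutions by zero data on one part of the boundary, and it is locally semiconcave with a modulus given by that of the rates.
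\end{abstract}

\noindent\textbf{Key words.} SIR model, time-optimal vaccination, sharp threshold, Hamilton--Jacobi equations, semiconcavity

\section{Introduction}

This paper concerns the time needed to eradicate an epidemic in the Susceptible-Infectious-Recovered (SIR) model
\begin{equation}\label{eq:sir}
\begin{cases}
\dot S=-\beta(t)SI-\alpha(t)S,\\
\dot I=\beta(t)SI-\gamma(t)I.
\end{cases}
\end{equation}
The infection rate $\beta$ and the recovery rate $\gamma$ are given functions of time, and the vaccination rate $\alpha(t)\in[0,1]$ is the control. The aim is to bring $I$ under a threshold $\mu>0$ as early as possible and to keep it there.

When the rates vary, $I$ may fall below $\mu$ and later rise just enough to touch it. It then matters whether one asks for $I\le\mu$ or for $I<\mu$ after eradication. Jang and Kim \cite{JK23} introduced the two corresponding minimum times $\ul\le\uu$. Their main theorem states that for each $\mu_0>0$ there is a number $\mu_1>0$, depending on $\mu_0,\beta,\gamma$, such that $\uu=\ul$ whenever $\mu\le\mu_1$ and $I(0)\ge\mu_0$. Their argument is by compactness and gives no value for $\mu_1$.

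We find the largest $\mu_1$ that works for all rates within given bounds. The main point is that a time-optimal trajectory ends on or above the level curve, through its initial point, of a certain first integral of the model with constant rates. This forces the susceptible population to be too small for a new wave by the time $I$ first reaches $\mu$. The same fact yields a stronger uniqueness theorem for the Hamilton--Jacobi equation, and semiconcavity for rates that never become constant.

\subsection{Literature review}

The model goes back to Kermack and McKendrick \cite{KM27}. For constant rates, Bolzoni, Bonacini, Soresina and Groppi \cite{BBSG17} showed that a time-optimal control consists of a waiting period followed by maximal vaccination. The waiting period can have positive length, so one cannot simply take $\alpha\equiv1$. Hynd, Ikpe and Pendleton \cite{HIP21} characterized the minimum time as a viscosity solution and proved that it is locally semiconcave. Numerical methods based on this characterization appear in \cite{Kim25}. Park, Jang and Kim \cite{PJK26} recently gave conditions for a single switch when the rates depend on the state. All of these works treat autonomous systems.

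The closest work is \cite{JK23}, whose setting we adopt. Besides the equality $\uu=\ul$, its Theorem 2 states that the common value is unique among nonnegative viscosity solutions that agree with it on parts of the three faces $\{I=\mu_0\}$, $\{S=0\}$ and $\{t=0\}$. Its Theorem 3 states local semiconcavity when the rates are constant after a specified time.

The equality $\uu=\ul$ is deduced there from \cite[Proposition 5]{JK23} (we refer to the arXiv version). That proposition asserts a positive lower bound, uniform in the control, for the critical values of $I$. Its proof takes for granted that $S$ falls to $\inf\gamma/\sup\beta$ in finite time. This need not happen, and Proposition \ref{prop:fixed} below shows that the asserted bound is false. The equality itself is true, and the proof given here does not depend on any result of \cite{JK23}.

The first integral that we use is well known. Della Rossa, Freddi and Goreac \cite[Theorems 2.1 and 3.5]{DFG24} use it, for constant rates, to describe the states from which $I$ can be kept under a cap; see also \cite{EALS20} for barrier methods in epidemic models. Our use of it for optimal trajectories with variable rates (Proposition \ref{prop:key}) appears to be new, and we know of no earlier explicit threshold for this problem. The tools of Sections \ref{sec:prelim} and \ref{sec:further} are classical. They are dynamic programming, the optimality principles for sub- and supersolutions \cite{LS85,BC97,CLSW98}, and the passage from transversality at the target to semiconcavity \cite{CPS00,CS04}. We give proofs adapted to rates that are only continuous.

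\subsection{Notations}

Fix $0<\bl\le\bu$ and $0<\gl\le\gu$. Rates $\beta:[0,\infty)\to[\bl,\bu]$ and $\gamma:[0,\infty)\to[\gl,\gu]$ are called \emph{admissible} if they are continuous. Put
\[
\rl:=\gl/\bu,\qquad \ru:=\gu/\bl,\qquad R:=\ru/\rl .
\]
We assume $R>1$. If $R=1$, the rates are constant and the two times agree for every threshold, as in \cite{HIP21}.

Let $\A$ be the set of measurable functions $\alpha:[0,\infty)\to[0,1]$. Let $P=(x,y,t)$ with $x\ge0$, $y>0$, $t\ge0$. The \emph{flow from $P$} with control $\alpha\in\A$ is the solution $Z(r)=(S(r),I(r))$, $r\ge t$, of \eqref{eq:sir} with $Z(t)=(x,y)$. Writing $z=(x,y)$, we have $\dot Z=f(r,Z,\alpha)$, where
\[
f(r,z,a):=\big(-\beta(r)xy-ax,\ (\beta(r)x-\gamma(r))y\big).
\]
For a threshold $\mu>0$ and $y\ge\mu$, set
\begin{align*}
\uu^\alpha(P)&:=\sup\{s\ge0: I(t+s)\ge\mu\},\\
\ul^\alpha(P)&:=\inf\{s\ge0: I\le\mu\text{ on }[t+s,\infty)\},\\
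\tau^\alpha(P)&:=\inf\{s\ge0: I(t+s)\le\mu\}.
\end{align*}
Let $\uu,\ul,\tau$ be the infima of these quantities over $\alpha\in\A$. The first two are the value functions of \cite{JK23}, and the third is the minimum first hitting time. Clearly
\begin{equation}\label{eq:order}
\tau\le\ul\le\uu .
\end{equation}

For $m>0$ let $Q_m:=(0,\infty)\times(m,\infty)\times(0,\infty)$. The Hamilton--Jacobi equation of the problem is
\begin{equation}\label{eq:hj}
-\partial_tu+\beta(t)xy\,\partial_xu+x(\partial_xu)_++(\gamma(t)-\beta(t)x)y\,\partial_yu=1,
\end{equation}
that is, $-\partial_tu+\max_{a\in[0,1]}\{-f(t,z,a)\cdot\nabla_zu\}=1$. A \emph{viscosity solution} is a locally bounded function $v$ whose upper semicontinuous envelope $v^*$ is a subsolution and whose lower semicontinuous envelope $v_*$ is a supersolution.

Finally, define
\[
g(y):=\bl y+\log y,\qquad h(x):=\bl(x-\ru)-\gu\log(x/\ru),\qquad \Phi(x,y):=h(x)+g(y),
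\]
with $h(0):=+\infty$. The function $g$ is an increasing bijection from $(0,\infty)$ onto $\R$. The function $h$ is nonnegative, vanishes at $\ru$, and is strictly decreasing on $[0,\ru]$. We put
\[
D:=h(\rl)=\gu\Big(\log R-1+\frac1R\Big)>0,\qquad
\G_\mu:=\{(x,y):x\ge0,\ y>\mu,\ \Phi(x,y)\ge\Phi(\rl,\mu)\}.
\]
The complement of $\G_\mu$ in $[0,\infty)\times(\mu,\infty)$ is bounded.

\subsection{Main results}

Given $\mu_0>0$, let $\mu_*\in(0,\mu_0)$ be the solution of $g(\mu_*)=g(\mu_0)-D$. In terms of the principal branch $W$ of the Lambert function,
\begin{equation}\label{eq:mustar}
\mu_*=\frac1{\bl}\,W\!\Big(\bl\mu_0\,e^{\bl\mu_0-D}\Big).
\end{equation}

\begin{thm}\label{thm:equal}
Let the rates be admissible and let $\mu>0$. Then
\[
\uu=\ul=\tau\qquad\text{on }\G_\mu\times[0,\infty).
\]
The common value $u$ is continuous on this set and is a viscosity solution of \eqref{eq:hj} in its interior. From any point of this set, every control that attains $\tau$ also attains $\ul$ and $\uu$, and its flow satisfies $S\le\rl$ when $I$ first reaches $\mu$.

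In particular, these conclusions hold on $[0,\infty)\times[\mu_0,\infty)\times[0,\infty)$ for every $\mu\in(0,\mu_*]$.
\end{thm}

Note that $\mu_*>e^{-D}\mu_0$ and $D\le\frac12\gu(\log R)^2$. So it is enough that $\mu/\mu_0\le e^{-D}$, and this ratio differs from $1$ only to second order in the oscillation of the rates. The next theorem shows that \eqref{eq:mustar} cannot be increased.

\begin{thm}\label{thm:sharp}
There is a pair of admissible $C^\infty$ rates, depending only on $\bl,\bu,\gl,\gu$, with the following property. Let $y>\mu>0$ and $0\le x\le\ru$, and suppose that $(x,y)\notin\G_\mu$. Then
\[
\ul(x,y,t_n)<\uu(x,y,t_n)\qquad\text{for some sequence }t_n\to\infty,
\]
and neither $\ul(x,y,\cdot)$ nor $\uu(x,y,\cdot)$ is continuous.

Consequently, for these rates and all $0<\mu\le\mu_0$, the equality $\uu=\ul$ holds on $[0,\infty)\times[\mu_0,\infty)\times[0,\infty)$ if and only if $\mu\le\mu_*$.
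\end{thm}

Thus $\mu_*$ is the exact threshold for the class of admissible rates, although particular rates may allow a larger one. Within the strip $x\le\ru$, $y>\mu$, the set $\G_\mu$ is also exact. We make no claim about the points outside $\G_\mu$ with $x>\ru$.

The value function can be recovered from \eqref{eq:hj} with boundary data that are known in advance.

\begin{thm}\label{thm:unique}
Let the rates be admissible.
\begin{itemize}
\item[(i)] Let $\mu>0$ and $\Gamma:=(0,\rl]\times\{\mu\}\times(0,\infty)$. There is a nonnegative viscosity solution of \eqref{eq:hj} in $Q_\mu$ that tends to $0$ at every point of $\Gamma$. Every such solution equals $u$ at all points of $Q_\mu$ with $(x,y)\in\G_\mu$.
\item[(ii)] Let $0<\mu\le\mu_*$, and let $v$ be a viscosity solution of \eqref{eq:hj} in $Q_{\mu_0}$. If $v-u$ tends to $0$ at every point of $(0,\ru]\times\{\mu_0\}\times(0,\infty)$, then $v=u$ in $Q_{\mu_0}$.
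\end{itemize}
\end{thm}

Part (ii) is the uniqueness statement of \cite[Theorem 2]{JK23} without the sign condition and without the data on $\{x=0\}$ and $\{t=0\}$.

In the last theorem, a \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$. Every continuous function on a compact interval has a modulus of continuity of this kind.

\begin{thm}\label{thm:semiconcave}
Let the rates be admissible, let $\mu>0$, and let $B$ be a compact convex subset of $\G_\mu\times[0,\infty)$ on which $\Phi(x,y)>\Phi(\rl,\mu)$. Let $\omega$ be a modulus of continuity of $\beta$ and $\gamma$ on $[0,1+\max_B(t+u)]$. Then $u$ is Lipschitz on $B$, and there is a constant $C$ such that
\[
\theta u(P_1)+(1-\theta)u(P_2)-u\big(\theta P_1+(1-\theta)P_2\big)\le C\theta(1-\theta)\,|P_1-P_2|\,\omega(|P_1-P_2|)
\]
for all $P_1,P_2\in B$ and $\theta\in[0,1]$. In particular, if $\mu\le\mu_*$ and the rates are locally Lipschitz, then $u$ is locally semiconcave in $Q_{\mu_0}$ with a linear modulus.
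\end{thm}

\subsection*{Organization of the paper.}
Section \ref{sec:prelim} collects basic facts about the flow and about $\tau$. Section \ref{sec:threshold} contains the proofs of Theorems \ref{thm:equal} and \ref{thm:sharp}, followed by the counterexample for a fixed control. Theorems \ref{thm:unique} and \ref{thm:semiconcave} are proved in Section \ref{sec:further}.

\section{Properties of the flow and of $\tau$}\label{sec:prelim}

The arguments of this section are standard; compare \cite[Sections 2 and 3]{HIP21} and \cite[Section 2]{JK23}. The rates are admissible throughout.

\subsection{Flow of \eqref{eq:sir}}

\begin{lem}\label{lem:flow}
Let $Z=(S,I)$ be a flow from $P=(x,y,t)$.
\begin{itemize}
\item[(i)] We have $S\ge0$, $I>0$ and $I\in C^1$. The flow is bounded and Lipschitz, with constants depending only on $x+y$ and the bounds on the rates, and $I(r)\to0$ as $r\to\infty$. If $I\ge\ell>0$ on $[t,b]$, then $b-t\le(x+y)/(\gl\ell)$.
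\item[(ii)] If $x>0$, then $S$ is positive and strictly decreasing. If $x=0$, then $S\equiv0$.
\item[(iii)] If $\dot I(b)\le0$, then $S(b)\le\ru$. If $S(b)\le\rl$, then $I$ is strictly decreasing on $[b,\infty)$.
\item[(iv)] For each $r\ge t$ there are $a\in[0,1]$ and $s_k\downarrow0$ such that $(Z(r+s_k)-Z(r))/s_k\to f(r,Z(r),a)$.
\end{itemize}
\end{lem}

\begin{proof}
The formulas $S(r)=x\exp(-\int_t^r(\beta I+\alpha))$ and $I(r)=y\exp\int_t^r(\beta S-\gamma)$ give the signs, the regularity of $I$, and (ii). Since $(S+I)'\le-\gl I$, we have $S+I\le x+y$ and $\gl\int_t^\infty I\le x+y$. The rest of (i) follows, because an integrable Lipschitz function tends to $0$.

For (iii), use $\bl(S-\ru)\le\dot I/I\le\bu(S-\rl)$ together with (ii). For (iv), let $a$ be a limit point of $s^{-1}\int_r^{r+s}\alpha$ as $s\downarrow0$, and recall that $f$ is continuous and is affine in the control.
\end{proof}

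\begin{lem}\label{lem:compact}
On bounded time intervals, the flow with control $\alpha$ depends continuously on $P$, uniformly in $\alpha\in\A$. If $P_k=(x_k,y_k,t_k)\to P$ and $Z_k$ is any flow from $P_k$, then a subsequence of $Z_k(t_k+\cdot)$ converges locally uniformly to $Z(t+\cdot)$ for some flow $Z$ from $P$.
\end{lem}

\begin{proof}
The first statement follows from Gronwall's inequality. For the second, choose a subsequence along which the shifted flows converge locally uniformly and the shifted controls converge weakly$^*$ in $L^\infty$. As $f$ is affine in the control, we can pass to the limit in the integral form of \eqref{eq:sir}.
\end{proof}

\subsection{Semicontinuity and the viscosity property}

\begin{prop}\label{prop:tau}
The function $\tau$ is locally bounded and lower semicontinuous, and the infimum defining it is attained. It is a viscosity solution of \eqref{eq:hj} in $Q_\mu$, and it tends to $0$ at every point of $\Gamma$.
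\end{prop}

\begin{proof}
By Lemma \ref{lem:flow}(i), $\tau^\alpha\le(x+y)/(\gl\mu)$. Suppose that $P_k\to P$ and $\tau^{\alpha_k}(P_k)\to s$. Lemma \ref{lem:compact} gives a flow from $P$ with $I(t+s)\le\mu$. This proves both attainment and lower semicontinuity.

Let $P=(z,t)\in Q_\mu$, and write $P(s):=(Z(t+s),t+s)$ for a flow $Z$ from $P$. For small $s>0$, concatenation of controls gives
\begin{equation}\label{eq:dpp}
\tau(P)\le s+\tau(P(s)),
\end{equation}
with equality if the control attains $\tau(P)$.

Suppose that $\phi\in C^1$ touches $\tau^*$ from above at $P$. Apply \eqref{eq:dpp} with a constant control $a$ at points $P_k\to P$ such that $\tau(P_k)\to\tau^*(P)$. In the limit we get $\phi(P)\le s+\phi(P(s))$ for small $s$. Hence $-\partial_t\phi-f(t,z,a)\cdot\nabla_z\phi\le1$ at $P$ for every $a\in[0,1]$.

Suppose that $\phi$ touches $\tau$ from below at $P$. Along an optimal flow, $\phi(P)\ge s+\phi(P(s))$ for small $s$. By Lemma \ref{lem:flow}(iv), $-\partial_t\phi-f(t,z,a)\cdot\nabla_z\phi\ge1$ at $P$ for some $a\in[0,1]$.

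Finally, let $P\in\Gamma$ and $\eps>0$. Any flow from $P$ has $I(t+\eps)<\mu$ by Lemma \ref{lem:flow}(iii). Hence $\tau\le\eps$ near $P$.
\end{proof}

\section{The equality $\uu=\ul$ and the sharp choice of $\mu$}\label{sec:threshold}

\subsection{The endpoint of an optimal flow}

Along a flow with $x>0$ we have, almost everywhere,
\begin{align}
\frac{d}{dr}\Phi(S,I)&=(\bl I+1)(\beta S-\gamma)-(\bl S-\gu)(\beta I+\alpha)\notag\\
&=(\gu\beta-\bl\gamma)I+(\beta-\bl)S+(\gu-\gamma)+(1-\alpha)(\bl S-\gu).\label{eq:dPhi}
\end{align}
The first three terms in \eqref{eq:dPhi} are nonnegative, and they vanish when $(\beta,\gamma)=(\bl,\gu)$. Thus $\Phi$ is nondecreasing under maximal vaccination, whatever the rates are. For other controls the last term can be negative. The next lemma shows that a control gains nothing as long as it keeps $\Phi$ below its value under maximal vaccination.

\begin{lem}\label{lem:compare}
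Let $Z=(S,I)$ and $Z_1=(S_1,I_1)$ be flows from the same point $(x,y,t_1)$ with $x>0$, with controls $\alpha$ and $1$ respectively. Suppose that $\Phi(Z)\le\Phi(Z_1)$ on $[t_1,t_2]$. Then
\[
S\ge S_1\quad\text{and}\quad I\ge I_1\qquad\text{on }[t_1,t_2].
\]
If in addition $I(t_2)=I_1(t_2)$, then $Z=Z_1$ on $[t_1,t_2]$.
\end{lem}

\begin{proof}
Let $\sigma:=\log(S/S_1)$. On $[t_1,t_2]$ both $S$ and $S_1$ stay in a compact subset of $(0,\infty)$, so $|h(S_1)-h(S)|\le C|\sigma|$. Wherever $I>I_1$, the hypothesis gives
\[
\bl(I-I_1)\le g(I)-g(I_1)\le h(S_1)-h(S)\le C|\sigma|.
\]
Therefore $\bl(I-I_1)\le C|\sigma|$ on the whole interval. With $C':=C\bu/\bl$ we obtain
\[
\dot\sigma=-\beta(I-I_1)+1-\alpha\ge-C'|\sigma|\qquad\text{a.e.}
\]
The negative part $\sigma_-=\max\{-\sigma,0\}$ thus satisfies $\dot\sigma_-\le C'\sigma_-$ a.e. and $\sigma_-(t_1)=0$. It vanishes by Gronwall's inequality, so $S\ge S_1$. It follows that
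\[
\log\frac{I(r)}{I_1(r)}=\int_{t_1}^r\beta\,(S-S_1)\ge0 .
\]
Equality at $r=t_2$ forces $S=S_1$ on $[t_1,t_2]$, and then $I=I_1$ as well.
\end{proof}

\begin{prop}\label{prop:key}
Let $x>0$ and $T>t$. Suppose that $Z=(S,I)$ minimizes $I(T)$ among all flows from $(x,y,t)$. Then $\Phi(Z(T))\ge\Phi(x,y)$.
\end{prop}

\begin{proof}
Put $c:=\Phi(x,y)$ and suppose that $\Phi(Z(T))<c$. Let $t_1\in[t,T)$ be the last time in $[t,T]$ at which $\Phi(Z)=c$. Then $\Phi(Z)\le c$ on $[t_1,T]$.

Let $Z_1=(S_1,I_1)$ be the flow that agrees with $Z$ up to time $t_1$ and uses the control $1$ afterwards. By \eqref{eq:dPhi}, $\Phi(Z_1)\ge c$ on $[t_1,T]$. Lemma \ref{lem:compare} gives $I(T)\ge I_1(T)$, and the minimality of $I(T)$ turns this into an equality. By the last part of the lemma, $Z(T)=Z_1(T)$. This contradicts $\Phi(Z(T))<c\le\Phi(Z_1(T))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
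Let $P=(x,y,t)\in\G_\mu\times[0,\infty)$. Let $\alpha$ be any control that attains $\tau(P)$, let $(S,I)$ be its flow, and put $T:=t+\tau(P)$. As $y>\mu$, we have $T>t$ and $I(T)=\mu$.

We claim that $S(T)\le\rl$. This is clear if $x=0$, so let $x>0$. A flow from $P$ whose infectious population is below $\mu$ at time $T$ would reach $\mu$ before $T$, which is impossible. Hence $(S,I)$ minimizes $I(T)$, and Proposition \ref{prop:key} gives
\begin{equation}\label{eq:terminal}
h(S(T))\ge\Phi(x,y)-g(\mu)\ge h(\rl).
\end{equation}
Since $T$ is a first hitting time, $\dot I(T)\le0$, and so $S(T)\le\ru$. The claim follows because $h$ is strictly decreasing on $[0,\ru]$.

By Lemma \ref{lem:flow}(iii), $I<\mu$ on $(T,\infty)$. Thus $\uu^\alpha(P)=\ul^\alpha(P)=\tau(P)$, and \eqref{eq:order} gives $\uu(P)=\ul(P)=\tau(P)$.

For each $\eps>0$ we have $I(T+\eps)<\mu$, so $\tau\le\tau(P)+\eps$ near $P$ by Lemma \ref{lem:compact}. Hence $\tau$ is upper semicontinuous at $P$. Continuity and the viscosity property now follow from Proposition \ref{prop:tau}.

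Finally, if $\mu\le\mu_*$ and $y\ge\mu_0$, then $y>\mu$ and
\begin{equation}\label{eq:inclusion}
\Phi(x,y)\ge g(y)\ge g(\mu_0)=g(\mu_*)+D\ge\Phi(\rl,\mu).
\end{equation}
So $[0,\infty)\times[\mu_0,\infty)\subset\G_\mu$.
\end{proof}

\subsection{Sharpness}

Identity \eqref{eq:dPhi} suggests rates that equal $(\bl,\gu)$ most of the time, with short bursts during which $I$ can rise. Fix $\chi_0\in C_c^\infty((-1,1))$ with $0\le\chi_0\le1$ and $\chi_0(0)=1$. For $n\ge1$ put
\[
b_n:=n(\log R+2),\qquad b_n^\pm:=b_n\pm\frac1n,
\]
so that $b_{n+1}^--b_n^+>\log R$. Define
\begin{equation}\label{eq:rates}
\chi(r):=\sum_{n\ge1}\chi_0\big(n(r-b_n)\big),\qquad
\beta:=\bl+(\bu-\bl)\chi,\qquad \gamma:=\gu-(\gu-\gl)\chi .
\end{equation}
These rates are smooth and admissible. They equal $(\bu,\gl)$ at each $b_n$, and they equal $(\bl,\gu)$ outside the intervals $(b_n^-,b_n^+)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
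We use the rates \eqref{eq:rates}. Let $y>\mu$, $x\le\ru$ and $\Phi(x,y)<\Phi(\rl,\mu)$; in particular $x>0$.

\medskip
\textbf{Step 1}: A reference trajectory.
\medskip

Let $(\hat S(s),\hat I(s))$, $s\ge0$, be the solution starting at $(x,y)$ with the constant rates $(\bl,\gu)$ and the control $1$. By \eqref{eq:dPhi}, $\Phi$ is constant along it. Since $\hat S(s)\le\ru e^{-s}$, the function $\hat I$ decreases strictly to $0$, and it equals $\mu$ at a unique $s_*>0$. There
\[
h(\hat S(s_*))=\Phi(x,y)-g(\mu)<h(\rl),
\]
so $\hat S(s_*)>\rl$. We can therefore choose $0<s_-<s_*<s_+$ with
\begin{equation}\label{eq:spm}
\hat I(s_-)>\mu>\hat I(s_+),\qquad \hat S(s_+)>\rl .
\end{equation}
The last inequality implies $s_+<\log R$.

\medskip
\textbf{Step 2}: Estimates valid for all controls.
\medskip

Let $n\ge2$ and $t\in J_n:=[b_n^--s_+,\,b_n^--s_-]$, and let $(S,I)$ be any flow from $(x,y,t)$. On $[t,b_n^-]$ the rates are $(\bl,\gu)$ and $S\le\ru$, so $\Phi(S,I)$ is nonincreasing there by \eqref{eq:dPhi}. Lemma \ref{lem:compare} gives $S(b_n^-)\ge\hat S(b_n^--t)$ and $I(b_n^-)\ge\hat I(b_n^--t)$. By the Lipschitz bound of Lemma \ref{lem:flow}(i),
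\begin{equation}\label{eq:burst}
S\ge\hat S(s_+)-\frac Cn,\qquad I\ge\hat I(b_n^--t)-\frac Cn\qquad\text{on }[b_n^-,b_n^+],
\end{equation}
where $C$ is independent of $n$, $t$ and the control.

For large $n$, the lower bound for $S$ in \eqref{eq:burst} exceeds $\rl=\gamma(b_n)/\beta(b_n)$. By continuity of the rates there is then $\eps_n\in(0,1/n)$, independent of $t\in J_n$ and of the control, such that
\begin{equation}\label{eq:rise}
\dot I>0\qquad\text{on }[b_n-\eps_n,b_n].
\end{equation}

For $t\in J_n$ define
\[
M_n(t):=\min_{\alpha\in\A}\ \max_{r\in[b_n,b_n^+]}I(r).
\]
By Lemma \ref{lem:compact}, the minimum is attained and $M_n$ is continuous. Using \eqref{eq:burst} for a lower bound and the control $1$ for an upper bound, we get $|M_n(t)-\hat I(b_n^--t)|\le C/n$. By \eqref{eq:spm}, for large $n$ we have $M_n<\mu$ at the left endpoint of $J_n$ and $M_n>\mu$ at the right endpoint. Hence $M_n(t_n)=\mu$ for some $t_n\in J_n$.

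\medskip
\textbf{Step 3}: The two times differ.
\medskip

Let $n$ be large and $t\in J_n$. Take a control that attains $M_n(t)$, and redefine it to be $1$ after time $b_n^+$. Then $I$ is nonincreasing on $[b_n^+,b_{n+1}^-]$, because the rates are $(\bl,\gu)$ there and $S\le\ru$. This interval has length greater than $\log R$, so $S(b_{n+1}^-)\le\rl$ and $I$ decreases afterwards too. Together with \eqref{eq:rise}, this gives
\[
I\le M_n(t)\qquad\text{on }[b_n-\eps_n,\infty).
\]
On the other hand, every control gives $I\ge M_n(t)$ somewhere in $[b_n,b_n^+]$. Evaluating $\ul$ and $\uu$ at $(x,y,t)$, we conclude that
\[
\begin{aligned}
t+\ul&\le b_n-\eps_n\ \text{ if }M_n(t)\le\mu,&\qquad t+\ul&\ge b_n\ \text{ if }M_n(t)>\mu,\\
t+\uu&\le b_n-\eps_n\ \text{ if }M_n(t)<\mu,&\qquad t+\uu&\ge b_n\ \text{ if }M_n(t)\ge\mu.
\end{aligned}
\]
At $t=t_n$ this yields $\uu-\ul\ge\eps_n>0$. Moreover, on $J_n$ each of the functions $t+\ul$ and $t+\uu$ omits the interval $(b_n-\eps_n,b_n)$ and takes values on both sides of it. So neither is continuous.

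\medskip
\textbf{Step 4}: The threshold.
\medskip

If $\mu\le\mu_*$, the equality holds by Theorem \ref{thm:equal}. If $\mu_*<\mu\le\mu_0$, then $g(\mu_0)<g(\mu)+D$. Hence $\Phi(\ru,y)=g(y)<\Phi(\rl,\mu)$ for some $y>\mu_0$, and the previous steps apply to $(\ru,y)$.
\end{proof}

\subsection{Failure for a fixed control}

The optimality of the control is essential in Theorem \ref{thm:equal}. The following example contradicts \cite[Proposition 5]{JK23}, taken with $\mu_0=y$.

\begin{prop}\label{prop:fixed}
Take the rates \eqref{eq:rates}, the control $\alpha\equiv0$, and $x\in(\rl,\ru)$. For every sufficiently small $y>0$, the flow from $(x,y,0)$ satisfies $\inf S>\rl$, and $I$ has a sequence of critical values tending to $0$. There are arbitrarily small thresholds $\mu$ for which $\ul^\alpha(x,y,0)<\uu^\alpha(x,y,0)$.
\end{prop}

\begin{proof}
Let $\kappa:=\gu-\bl x>0$. Then $\dot I/I\le\beta x-\gamma\le-\kappa+C\chi$, and $\int_0^r\chi=O(\log r)$ as $r\to\infty$. Hence $I(r)\le C'ye^{-\kappa r/2}$ with $C'$ independent of $y$, and
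\[
\log\frac{x}{\inf S}=\int_0^\infty\beta I\le\frac{2\bu C'}{\kappa}\,y .
\]
For small $y$ this gives $\inf S>\rl$, and so $\dot I(b_n)>0$ for every $n$. The maximum $m_n$ of $I$ on $[b_n,\infty)$ is therefore attained at a time greater than $b_n$. It is a critical value of $I$, and $m_n\to0$. For $\mu=m_n<y$ we have $\ul^\alpha(x,y,0)<b_n<\uu^\alpha(x,y,0)$.
\end{proof}

\section{Further properties of the common value $u$}\label{sec:further}

\subsection{Uniqueness}

We need the following form of the optimality principles of \cite{LS85,BC97}. The proof doubles the variables and is close to the proximal aiming argument of \cite[Chapter 4]{CLSW98}.

\begin{lem}\label{lem:principles}
Let $m>0$, $P=(x,y,t)\in Q_m$ and $v:Q_m\to\R$.
\begin{itemize}
\item[(a)] Let $v$ be a lower semicontinuous supersolution of \eqref{eq:hj}, and let $m<\ell<y$. Then there are a flow $Z$ from $P$ and a time $b>t$ such that $I\ge\ell$ on $[t,b]$, $I(b)=\ell$, and
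\[
v(P)\ge b-t+v(Z(b),b).
\]
\item[(b)] Let $v$ be an upper semicontinuous subsolution of \eqref{eq:hj}, and let $Z$ be any flow from $P$ with $I>m$ on $[t,b]$. Then
\[
v(P)\le b-t+v(Z(b),b).
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $K$ be the set of all points $(Z(r),r)$, where $Z$ is a flow from $P$, $r\ge t$, and $I\ge\ell$ on $[t,r]$. Let $K_0\subset K$ consist of the points with $I(r)=\ell$. By Lemmas \ref{lem:flow} and \ref{lem:compact}, both are compact subsets of $Q_m$. Fix a compact neighborhood $N\subset Q_m$ of $K$. Choose a constant $\Lambda$ and a modulus $\omega_N$ such that
\[
|f(r,z,a)-f(r',z',a)|\le\Lambda|z-z'|+\omega_N(|r-r'|)
\]
for $(z,r),(z',r')\in N$ and $a\in[0,1]$. For $0<\delta\le\eps$ set
\[
\Pi(z,r,z',r'):=e^{-2\Lambda r'}\frac{|z-z'|^2}{2\eps}+\frac{|r-r'|^2}{2\delta}.
\]

Fix $\theta\in(0,1)$, and let $(z,r,z',r')$ minimize $v(z,r)+\theta r'+\Pi$ over $N\times K$. The minimum is at most $v(P)+\theta t$, and $v$ is bounded below on $N$. Hence $|z-z'|\le C\sqrt\eps$ and $|r-r'|\le C\sqrt\delta$, with $C$ independent of $\eps$ and $\delta$. We take $\delta=\delta(\eps)$ so small that $\omega_N(C\sqrt\delta)\le\eps$. For small $\eps$, the point $(z,r)$ is interior to $N$. Put
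\[
p:=e^{-2\Lambda r'}\frac{z'-z}{\eps},\qquad q:=\frac{r'-r}{\delta},
\]
so that $|p|\le C/\sqrt\eps$ and the gradient of $\Pi$ in $(z,r)$ is $(-p,-q)$. For any $a\in[0,1]$, the derivative of $\Pi$ in the variables $(z',r')$ along the vector $(f(r',z',a),1)$ equals
\begin{equation}\label{eq:dPi}
q+p\cdot f(r',z',a)-\Lambda|p||z-z'|\le q+p\cdot f(r,z,a)+C\sqrt\eps .
\end{equation}

As $v$ is a supersolution, $q+p\cdot f(r,z,a)\le-1$ for some $a\in[0,1]$. Suppose that $(z',r')\notin K_0$. Then the flow from $(z',r')$ with the constant control $a$ stays in $K$ for a short time. By \eqref{eq:dPi}, the initial derivative of $\theta r'+\Pi$ along this flow is at most $\theta-1+C\sqrt\eps$. This is negative for small $\eps$, which contradicts minimality.

So $(z',r')\in K_0$ for small $\eps$, and $v(P)\ge\theta(r'-t)+v(z,r)$. Let $\eps\to0$ and then $\theta\uparrow1$. The compactness of $K_0$ and the lower semicontinuity of $v$ give (a).

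(b) Now let $K:=\{(Z(r),r):t\le r\le b\}$, and choose $N$ and $\Pi$ as before. Fix $\theta>1$ and minimize $-v(z,r)-\theta r'+\Pi$ over $N\times K$. The same bounds hold at a minimizer, and we choose $\delta$ in the same way. As $v$ is a subsolution, $q+p\cdot f(r,z,a)\le1$ for every $a\in[0,1]$.

If $r'<b$, move $(z',r')$ forward along $K$ by the times $s_k$ of Lemma \ref{lem:flow}(iv). By \eqref{eq:dPi}, the difference quotients of $-\theta r'+\Pi$ converge to a number that is at most $-\theta+1+C\sqrt\eps$. For small $\eps$ this contradicts minimality. Hence $r'=b$, and $v(P)\le\theta(b-t)+v(z,r)$. Letting $\eps\to0$ and $\theta\downarrow1$ gives (b), by upper semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
(i) By Proposition \ref{prop:tau}, $\tau$ is a solution with the required properties. Let $v$ be any such solution, and let $P=(x,y,t)\in Q_\mu$ with $(x,y)\in\G_\mu$.

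Take a flow $Z$ that attains $\tau(P)$, and put $T:=t+u(P)$. By Theorem \ref{thm:equal}, $(Z(T),T)\in\Gamma$. Apply Lemma \ref{lem:principles}(b) to $v^*$ and let $b\uparrow T$. The boundary condition gives $v^*(P)\le u(P)$.

Next apply Lemma \ref{lem:principles}(a) to $v_*\ge0$. For each $\ell\in(\mu,y)$ we obtain a flow from $P$ that reaches the level $\ell$ within time $v_*(P)$. Letting $\ell\downarrow\mu$ and using Lemma \ref{lem:compact}, we get $u(P)=\tau(P)\le v_*(P)$. Hence $v(P)=u(P)$.

(ii) Let $(v_1,v_2)$ be either $(v^*,u)$ or $(u,v_*)$. By Theorem \ref{thm:equal}, $v_1$ is a subsolution and $v_2$ is a supersolution in $Q_{\mu_0}$. Fix $P=(x,y,t)\in Q_{\mu_0}$ and $\ell\in(\mu_0,y)$. Let $Z_\ell$ and $T_\ell$ be the flow and the time given by Lemma \ref{lem:principles}(a) for $v_2$. Applying part (b) to $v_1$ along the same flow, we find
\[
(v_1-v_2)(P)\le(v_1-v_2)(Z_\ell(T_\ell),T_\ell).
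\]
Since $\dot I_\ell(T_\ell)\le0$, we have $S_\ell(T_\ell)\le\ru$. By Lemmas \ref{lem:flow} and \ref{lem:compact}, along a sequence $\ell\downarrow\mu_0$ the points $(Z_\ell(T_\ell),T_\ell)$ converge to a point of $(0,\ru]\times\{\mu_0\}\times(0,\infty)$. The right side then tends to $0$, so $v_1\le v_2$. Thus $v^*\le u\le v_*$, and $v=u$.
\end{proof}

\subsection{Local semiconcavity}

Inequality \eqref{eq:terminal} shows that optimal flows from $B$ cross the level $\mu$ transversally. This takes the place of the assumption that the rates become constant.

\begin{proof}[Proof of Theorem \ref{thm:semiconcave}]
Put $U(z,r):=r+\tau(z,r)$, so that $U=t+u$ on $B$. We show that for each $P\in B$ there is $\xi_P\in\R^3$ with $|\xi_P|\le C$ and
\begin{equation}\label{eq:super}
U(P')\le U(P)+\xi_P\cdot(P'-P)+Cd\,\omega(d),\qquad d:=|P'-P|,
\end{equation}
for all $P'\in B$. Here and below, constants depend only on $B$, $\mu$, $\omega$, the rates and their bounds.

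Inequality \eqref{eq:super} implies the Lipschitz bound, since $P$ and $P'$ can be exchanged. It also implies the semiconcavity inequality: take $P=\theta P_1+(1-\theta)P_2$, and add the cases $P'=P_1$ and $P'=P_2$ with weights $\theta$ and $1-\theta$. The last sentence of the theorem then follows from \eqref{eq:inclusion}, in which $g(y)>g(\mu_0)$ for $y>\mu_0$.

As $U$ is bounded on $B$, it suffices to prove \eqref{eq:super} for $d$ below a fixed small constant. By concavity, $\omega(Cs)\le C\omega(s)$ for $C\ge1$. Fix $P=(z,t)\in B$ and a control $\alpha$ that attains $\tau(P)$. Let $Z=(S,I)$ be its flow and put $T:=U(P)$.

\medskip
\textbf{Step 1}: Transversality and the adjoint state.
\medskip

We have $\min_B\Phi>\Phi(\rl,\mu)$. By \eqref{eq:terminal} and $S(T)\le\rl$, it follows that $S(T)\le\rl-c$ for a constant $c>0$; this is trivial when $x=0$. Hence
\[
\kappa:=-\dot I(T)\ge\bu c\mu .
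\]
Let $\lambda:[t,T]\to\R^2$ solve
\[
\dot\lambda=-\partial_zf(r,Z(r),\alpha(r))^{\top}\lambda,\qquad\lambda(T)=(0,1/\kappa).
\]
It is bounded and Lipschitz, uniformly in $P$. With the control held fixed, $\kappa\lambda(r)$ is the gradient of $I(T)$ with respect to the state at time $r$.

For any $\alpha'\in\A$, the derivative of $I(T)$ along the controls $\alpha+\eps(\alpha'-\alpha)$ at $\eps=0$ is
\[
\kappa\int_t^T\lambda\cdot\big(f(r,Z,\alpha')-f(r,Z,\alpha)\big)\,dr .
\]
It is nonnegative, because $\alpha$ minimizes $I(T)$. We obtain Pontryagin's condition
\begin{equation}\label{eq:pmp}
\lambda(r)\cdot\dot Z(r)=\eta(r):=\min_{a\in[0,1]}\lambda(r)\cdot f(r,Z(r),a)\qquad\text{for a.e. }r\in[t,T].
\end{equation}
The function $\eta$ is bounded, and $|\eta(r)-\eta(t)|\le C\omega(r-t)$. We set $\xi_P:=(\lambda(t),-\eta(t))$.

\medskip
\textbf{Step 2}: Changing the state.
\medskip

Since $\min_By>\mu$, there is a constant $c'>0$ such that $I(r)\ge\mu+c'$ and $T-r\ge c'$ for all $r\in[t,t+c']$. Fix such an $r$. Let $\tilde z$ have nonnegative coordinates, and suppose that $e:=\tilde z-Z(r)$ is small. Let $(\tilde S,\tilde I)$ be the flow from $(\tilde z,r)$ with the control $\alpha$.

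The field $f$ is quadratic in $z$. So the flow has first and second derivatives in the initial state that are bounded uniformly in $\alpha$, and
\[
\tilde I(T)=\mu+\kappa\lambda(r)\cdot e+O(|e|^2).
\]
For $|k|\le(1+\|\lambda\|_\infty)|e|$, the equation for $\tilde I$ shows that its derivative at time $T+k$ is $-\kappa+O(\omega(|e|))$. Therefore, for such $k$,
\[
\tilde I(T+k)\le\mu+\kappa\big(\lambda(r)\cdot e-k\big)+C|e|\,\omega(|e|).
\]
The value $k=\lambda(r)\cdot e+C\kappa^{-1}|e|\,\omega(|e|)$ lies in this range when $|e|$ is below a fixed constant, and it gives $\tilde I(T+k)\le\mu$. Hence
\begin{equation}\label{eq:state}
U(\tilde z,r)\le T+\lambda(r)\cdot e+C|e|\,\omega(|e|).
\end{equation}

\medskip
\textbf{Step 3}: Changing the initial time.
\medskip

Let $P'=(z',t')\in B$ with $d$ small. If $t'\ge t$, apply \eqref{eq:state} with $r=t'$ and $\tilde z=z'$. Then $e=z'-z-\int_t^{t'}\dot Z=O(d)$. By \eqref{eq:pmp} and the Lipschitz bound on $\lambda$,
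\[
\lambda(t')\cdot e=\lambda(t)\cdot(z'-z)-\int_t^{t'}\eta+O(d^2)=\xi_P\cdot(P'-P)+O(d\,\omega(d)).
\]
This proves \eqref{eq:super} in this case.

If $t'<t$, let $a$ attain the minimum defining $\eta(t)$. The flow from $P'$ with the constant control $a$ arrives at time $t$ at a point
\[
\tilde z=z'+(t-t')f(t,z,a)+O(d\,\omega(d)),
\]
and $U(P')\le U(\tilde z,t)$ by \eqref{eq:dpp}. Apply \eqref{eq:state} with $r=t$ and $e=\tilde z-z=O(d)$. Since
\[
\lambda(t)\cdot e=\lambda(t)\cdot(z'-z)-\eta(t)(t'-t)+O(d\,\omega(d)),
\]
we again obtain \eqref{eq:super}.
\end{proof}

\begin{rem}
Step 2 uses the modulus of the rates only near the time $T$. If the rates are Lipschitz, or constant, near all the terminal times, then $u$ is semiconcave in $(x,y)$ with a linear modulus, however rough the rates are earlier. Continuity of the rates alone does not give a linear modulus in Theorem \ref{thm:semiconcave}. Indeed, at $x=0$ we have $\int_t^{t+u}\gamma=\log(y/\mu)$, so $\partial_yu=1/(y\gamma(t+u))$. If $\gamma(r)=\gamma(T)-\sqrt{r-T}$ just after $T=t+u(0,y,t)$, then the right derivative of $\partial_yu$ in $y$ is $+\infty$.
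\end{rem}

\begin{thebibliography}{CLSW98}

\bibitem[BBSG17]{BBSG17}
L.~Bolzoni, E.~Bonacini, C.~Soresina, and M.~Groppi.
Time-optimal control strategies in SIR epidemic models.
\emph{Math. Biosci.}, 292:86--96, 2017.

\bibitem[BC97]{BC97}
M.~Bardi and I.~Capuzzo-Dolcetta.
\emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}.
Birkh\"auser, Boston, 1997.

\bibitem[CLSW98]{CLSW98}
F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski.
\emph{Nonsmooth Analysis and Control Theory}.
Springer, New York, 1998.

\bibitem[CPS00]{CPS00}
P.~Cannarsa, C.~Pignotti, and C.~Sinestrari.
Semiconcavity for optimal control problems with exit time.
\emph{Discrete Contin. Dyn. Syst.}, 6:975--997, 2000.

\bibitem[CS04]{CS04}
P.~Cannarsa and C.~Sinestrari.
\emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}.
Birkh\"auser, Boston, 2004.

\bibitem[DFG24]{DFG24}
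M.~Della Rossa, L.~Freddi, and D.~Goreac.
Optimality of vaccination for an SIR epidemic with an ICU constraint.
arXiv:2407.08425, 2024.

\bibitem[EALS20]{EALS20}
W.~Esterhuizen, T.~Aschenbruck, J.~L\'evine, and S.~Streif.
Maintaining hard infection caps in epidemics via the theory of barriers.
arXiv:2003.10362, 2020.

\bibitem[HIP21]{HIP21}
R.~Hynd, D.~Ikpe, and T.~Pendleton.
An eradication time problem for the SIR model.
\emph{J. Differential Equations}, 303:214--252, 2021.

\bibitem[JK23]{JK23}
J.~Jang and Y.~Kim.
On a minimum eradication time for the SIR model with time-dependent coefficients.
arXiv:2311.14657, 2023.

\bibitem[Kim+25]{Kim25}
M.~Kim, Y.~Kim, and Y.~Kim.
Physics-informed neural networks for optimal vaccination plan in SIR epidemic models.
arXiv:2502.19890, 2025.

\bibitem[KM27]{KM27}
W.~O. Kermack and A.~G. McKendrick.
A contribution to the mathematical theory of epidemics.
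\emph{Proc. Roy. Soc. London Ser. A}, 115:700--721, 1927.

\bibitem[LS85]{LS85}
P.-L. Lions and P.~E. Souganidis.
Differential games, optimal control and directional derivatives of viscosity solutions of Bellman's and Isaacs' equations.
\emph{SIAM J. Control Optim.}, 23:566--583, 1985.

\bibitem[PJK26]{PJK26}
Y.~Park, J.~Jang, and Y.~Kim.
Vaccination in minimum time with rates depending on the state: a criterion for a single switch.
arXiv:2610.23095, 2026.

\end{thebibliography}

\end{document}
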